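# Beyond Linear Encoders: Stop-Gradient and Collapse in Recurrent History Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive reinforcement learning (RL) trains an encoder to predict its own next output, a task that a constant encoder solves perfectly. Ni et al. (2024) proved that stop-gradient targets prevent this collapse when the encoder is linear in a finite window, the latent model is linear and optimal, and there is no RL loss. We extend their theorem to gated recurrent encoders, which are nonlinear in the history and have unbounded memory. We allow nonlinear heads, a joint RL loss and minibatch updates. The hypothesis is that an approximately conserved margin stays positive, and every full-rank encoder has any desired initial margin in suitable latent coordinates. For sufficiently exciting data, we bound the whole spectrum of the latent covariance from below. We determine the optimal exponent in this bound and the exact margin at which it becomes dimension-free. The argument also covers deep and recurrent leaky-ReLU networks with dropout. Finally, we show that stop-gradient training can collapse a full-rank recurrent encoder with zero margin, as well as a single tanh unit.

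## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must compress its history into a latent state. A popular way to learn this state is to predict its next value while stopping the gradient through the target. Extending Tang et al. (2023), Ni et al. (2024, Theorem 3) showed that this rule conserves the weight Gram matrix of a linear encoder. A full-rank initialization therefore stays full rank.

That guarantee does not cover the algorithm it motivates, which uses a recurrent encoder, nonlinear heads and an RL loss. Ni et al. note that their result may fail outside linear models. The obstacle is that, with recurrence or depth, the latent state depends on long products of weights. These products can vanish even when no weight matrix is small.

This paper makes four contributions. Starting from the quantity that replaces the Gram matrix (Sec. 3), we prove a quantitative non-collapse theorem for gated recurrent encoders under joint training (Sec. 4.1). We show that its exponent and threshold are optimal (Sec. 4.2). We extend the bound to leaky-ReLU networks with dropout, with all layers trained (Sec. 4.3). Lastly, we give exact examples in which the linear guarantee fails for recurrent and tanh encoders (Sec. 5). All proofs are in the appendix.

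## 2 Background

**The linear theorem.** Let $h_t=(h_{t-1},a_{t-1},o_t)$ be the history and $z=f_\phi(h)\in\mathbb R^d$ its latent state. The next-latent prediction (ZP) loss is
$$J=\mathbb E\|P_\theta(f_\phi(h),a)-f_{\bar\phi}(h')\|^2,$$
where the target $\bar\phi$ receives no gradient. Ni et al. take $f_\phi(h)=\phi^\top h_{-k:}$, with $h_{-k:}$ the last $k$ steps, and a linear $P_\theta$ kept at a stationary point. They prove that $\phi^\top\phi$ is constant under the gradient flow of $J$.

**Gated recurrent encoders.** Let the gates $g_t\in\mathbb R^N$ and the input vector $x_t$ be arbitrary fixed functions of $h_t$. We study
$$z_t=\sum_{i=1}^N g_{t,i}A_iz_{t-1}+Bx_t,\qquad z_0=0, \tag{1}$$
with all entries of $A_i$ and $B$ trained. These are state-affine systems (Sontag, 1979). Three cases are worth noting.

- With $N=0$, $x_t=h_{-k:}$ and $B=\phi^\top$, we get the encoder of Ni et al.
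- With $N=1$ and $g_t=1$, we get a linear recurrent network, such as a steady-state Kalman filter.
- With $g_t=x_t$ the one-hot code of the latest action–observation pair, (1) can represent every deterministic finite-state memory, by placing its states at $0$ and the standard basis vectors.

We write $\|A\|^2=\sum_i\|A_i\|_F^2$.

**Losses.** Let $U$ stack the first-layer weights through which the heads (latent model, critic and actor) read $z$. Our only condition on the loss $L$ is **stop-gradient (SG)**:

> With its targets frozen, $L$ is differentiable and depends on the encoder and on $U$ only through the vectors $Uz(h)$.

The loss may change arbitrarily during training. This allows nonlinear heads, detached or moving-average targets, minibatches and a changing replay buffer. The sum of the actor, critic and ZP losses in Algorithm 1 of Ni et al. satisfies SG.

**Training.** The encoder follows gradient flow, or takes gradient steps of sizes $\zeta_1,\zeta_2,\dots$, with backpropagation through the whole history. The matrix $U$ is trained at $\eta>0$ times the encoder's rate. We write $\eta=\infty$ for optimal heads, meaning $\nabla_UL=0$, and then omit the terms containing $\eta$. Other parameters may be updated in any way.

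**Gramian and covariance.** For $\kappa>0$, the counterpart of $\phi^\top\phi$ is the Gramian
$$W_0=0,\qquad W_k=\kappa\Big(BB^\top+\sum_iA_iW_{k-1}A_i^\top\Big). \tag{2}$$
The encoder has **full rank** if $W_d\succ0$, which does not depend on $\kappa$.

We also want to control the latent covariance $S=\mathrm{Cov}(z)$, which we assume finite. The evaluation history may have a random length $t$. It may also have an infinite past, in which case sums are taken in $L^2$. Put
$$X_k=g_t\otimes\cdots\otimes g_{t-k+2}\otimes x_{t-k+1},$$
with $X_k=0$ if the history is shorter than $k$. The data satisfy **persistent excitation (PE)** of order $K\le\infty$ if, for all deterministic coefficients $b_k$,
$$\mathrm{Var}\Big(\sum_{k\ge1}\langle b_k,X_k\rangle\Big)\ge\sigma^2\sum_{k=1}^K\kappa^k\|b_k\|^2. \tag{PE}$$
Unrolling (1) writes $v^\top z$ in this form, with $b_k=(v^\top A_{i_1}\cdots A_{i_{k-1}}B)_{i_1,\dots,i_{k-1}}$. Hence PE gives $S\succeq\sigma^2W_k$ for every finite $k\le K$.

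Some condition on the data is needed, since constant data give $S=0$. Appendix A verifies PE for finite POMDPs with fully supported histories and for noisy continuous observations.

## 3 A Conserved Quantity for History Encoders

### 3.1 What Does Stop-Gradient Conserve?

The Gramian of a recurrent encoder changes during training. The conserved object is instead
$$Q=M-\eta^{-1}U^\top U,\qquad M=BB^\top+\sum_i\big(A_iA_i^\top-A_i^\top A_i\big).$$
Define the **margin**
$$m=\lambda_{\min}(Q_{\rm init})-\sum_n\zeta_n^2\big(\|\nabla_AL_n\|^2+\eta\|\nabla_UL_n\|_F^2\big). \tag{3}$$
The sum runs over the steps taken so far and is zero for gradient flow.

**Proposition 1 (Conservation).** *Under SG, gradient flow keeps $Q$ constant. For both gradient flow and gradient steps, $M\succeq mI$.*

For $N=0$ and $\eta=\infty$, this is the theorem of Ni et al. With $\eta=1$ and gradients clipped to norm $\Gamma$, the sum in (3) is at most $\Gamma^2\sum_n\zeta_n^2$. Small square-summable steps therefore keep a positive margin forever, on every sample path.

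**Proposition 2 (Any initial margin is available).** *Suppose the encoder has full rank and $m_0>0$. There is an invertible $T$ such that $(TA_iT^{-1},TB,UT^{-1})$ has $Q=m_0I$.*

This change of coordinates replaces $z$ by $Tz$ and leaves $Uz$ unchanged.

### 3.2 Which Encoders Do Prior Results Cover?

| Work | Encoder | Loss | Heads | Guarantee |
|---|---|---|---|---|
| Tang et al. (2023) | tabular | latent prediction | optimal | constant Gram matrix |
| Ni et al. (2024) | linear in a window | ZP | optimal | constant Gram matrix |
| Bagatella et al. (2025) | tabular | TD latent prediction | optimal | constant Gram matrix |
| Theorem 1 | gated recurrent | any SG loss | any rate | sharp covariance bounds |
| Theorem 3 | leaky ReLU with dropout | any SG loss | any rate | mask-averaged covariance bound |

Other work studies which subspaces linear self-prediction selects (Voelcker et al., 2024; Khetarpal et al., 2024; Senge, 2026) and the competition between learning and collapse (De Melo Costa et al., 2026). We know of no earlier bound of the kind in Theorem 1 for recurrent encoders.

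The two propositions above apply known ideas. Proposition 1 is an instance of the link between symmetries and conservation laws (Du et al., 2018; Kunin et al., 2021). Tian et al. (2021) derive such a law for a trained predictor, and Ger and Barak (2026) for low-rank linear recurrent networks. The matrix $M$ is the moment map of a quiver representation. Proposition 2, and the qualitative implication from $M\succ0$ to full rank, are cases of the Kempf–Ness (1979) and King (1994) correspondence. Helmke (1993) and Lindsey and Menon (2025) use this viewpoint for linear systems and deep linear networks.

The new ingredient is the quantitative passage from $M\succeq mI$ to the spectrum of the representation.

## 4 On Avoiding Collapse Beyond Linear Models

### 4.1 Does a Positive Margin Prevent Collapse?

The answer is governed by
$$c(\alpha)=\max_{0\le r\le1}r(1-r^\alpha)=\frac{\alpha}{(1+\alpha)^{1+1/\alpha}},$$
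which increases from $0$ to $1$ as $\alpha$ ranges over $(0,\infty)$.

**Theorem 1 (Stop-gradient avoids collapse in gated recurrent encoders).** *Train (1) with losses satisfying SG. At any time when $m>0$, put $\beta=\kappa m$. Then the following hold.*

*(a) The encoder has full rank. In particular, PE of order $d$ implies $S\succ0$.*

*(b) If $c(\alpha)\le\beta$, then for all $K\ge1$ and $0<\varepsilon\le1$,*
$$\sum_{j=1}^d\Big(1-\frac{\lambda_j(W_K)}{\varepsilon}\Big)_+\le d\,\varepsilon^\alpha+\frac{\|A\|^2}{mK}. \tag{4}$$
*Under PE of order $K\le\infty$, the same holds with $S/\sigma^2$ in place of $W_K$.*

*(c) Assume PE of order $\infty$. If $\beta\ge1$, then $S\succeq\sigma^2\beta I$. If $\beta<1$ and $c(\alpha)=\beta$, each applicable bound below holds:*
$$\frac{\lambda_{\min}(S)}{\sigma^2}\ge
\begin{cases}
\beta\,d^{-1/\alpha}&\text{for every }N,\\
1/8&\text{if }N\ge2\text{ and }\beta\ge1-1/N,\\
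\tfrac12\beta\,e^{-1/\beta}&\text{if }N=1.
\end{cases}$$

The bounds in (c) do not involve the weight norms. Under gradient flow they are uniform in training time.

Part (b) controls the numerical rank. With $K=\infty$, at most a fraction $2\varepsilon^\alpha$ of the eigenvalues of $S$ lie below $\sigma^2\varepsilon/2$, whatever the dimension and the number of gates.

### 4.2 Can the Bounds Be Improved?

Take independent $g_t\sim\mathcal N(0,\kappa I_N)$ and $x_t\sim\mathcal N(0,\sigma^2\kappa I_d)$, with an infinite past. Then PE of order $\infty$ holds with equality. Call an encoder **reachable** if it is a limit of gradient flow with margin $m$, SG losses and an optimal linear head, started from the isotropic covariance $S=\sigma^2\beta I$.

**Theorem 2 (The exponent and threshold are optimal).** *Let $\beta=\kappa m\in(0,1)$ and $c(\alpha)=\beta$.*

*(a) If $N\ge\alpha+3$, there are a constant $C=C(\beta)$ and reachable encoders of arbitrarily large dimension with $\lambda_{\min}(S)\le C\sigma^2d^{-1/\alpha}$. For every $\varepsilon\in[Cd^{-1/\alpha},1]$, at least $d\varepsilon^\alpha/C$ eigenvalues of $S$ are at most $\sigma^2\varepsilon$.*

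*(b) If $N\ge2$ and $\beta<1-1/N$, the infimum of $\lambda_{\min}(S)$ over reachable encoders of all dimensions is zero.*

*(c) If $N=1$, some reachable encoder has $\lambda_{\min}(S)\le\sigma^2e^2\beta^{-1/2}e^{-1/\beta}$.*

Thus, for every $N\ge1$ and $m>0$, a dimension-free guarantee holds **if and only if $\kappa m\ge1-1/N$**.

### 4.3 Does the Argument Reach Deep Networks?

Consider $n$ hidden units with activation $\varrho(u)=\max(u,su)$, where $0<s\le1$:
$$y_t=\varrho\big(A(\xi_t\odot y_{t-1})+B(\xi'_t\odot x_t)\big),\qquad y_0=0,\qquad z=C(\xi''\odot y_K). \tag{5}$$
The entries of the dropout masks are independent, have variance $\nu>0$, and are independent of the history. Any entries of $A$ and $B$, and any columns of $C$, may be fixed at zero. Taking $x_t=x$ and a layered pattern gives a multilayer perceptron of any depth.

Let $q_j$ be the squared norm of row $j$ of $[A\;B]$ minus the squared norms of column $j$ of $A$ and of $C$. The margin is now
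$$m=\min\Big\{\min_jq_j,\ \lambda_{\min}(CC^\top-\eta^{-1}U^\top U)\Big\}_{\rm init}-\sum_\ell\zeta_\ell^2\big(\|\nabla_AL_\ell\|_F^2+\|\nabla_CL_\ell\|_F^2+\eta\|\nabla_UL_\ell\|_F^2\big).$$
In a perceptron whose units all have nonzero incoming weights and whose $C$ has full row rank, the initial margin can be made positive by scaling up the layers from last to first.

We hold the masks fixed while the history varies, and set $\bar S=\mathbb E_\xi\,\mathrm{Cov}_h(z)$. An encoder that ignores the history has $\bar S=0$, however noisy it is.

**Theorem 3 (Stop-gradient avoids collapse in leaky-ReLU networks with dropout).** *Suppose every coordinate of every $x_t$ has finite variance at least $\sigma^2$. Train (5) with losses satisfying SG. At any time when $m>0$, for every $K\ge n$ and every $\alpha$ with $c(\alpha)\le s^2\nu m$,*
$$\bar S\succeq\nu m\sigma^2\,c(\alpha)\,n^{-1/\alpha}\,I .$$

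For a perceptron, $\bar S$ is the same for all $K$ at least the depth, so $K\ge n$ is no restriction. The bound is polynomial in the number of units, whatever the depth.

## 5 Examples

Both examples use exactly the training rule of the linear theorem: gradient flow on the ZP loss alone, a detached target and an optimal linear latent model. There is a single action.

**Full initial rank is not enough for recurrence.** Let $e_t$ be independent standard Gaussians, and let the POMDP emit the stationary sequence $o_t=e_t+\frac12e_{t-2}$. Train all entries of $z_t=Az_{t-1}+Bo_t$ from
$$A=\begin{pmatrix}0&p\\q&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad p,q\in(0,\tfrac12).$$
Every such initialization has $S\succ0$, and its margin is $m=q^2-p^2$.

**Proposition 3 (The sign of the margin decides this example).**

- *If $m>0$, the encoder converges to $(e_t,q_\infty e_{t-1})$ with $q_\infty\ne0$, a sufficient statistic for all future observations.*
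- *If $m=0$, then $\lambda_{\min}(S)\to0$ exponentially. The limiting encoder $(o_t,0)$ is independent of $o_{t+1}$.*
- *If $m<0$, then $\lambda_{\min}(S)$ tends to zero in finite time.*

**The activation matters.** Consider the fully observed chain on $\{\pm1,\pm2\}$ with $P(o'\mid o)=\frac14(1+oo'/5)$ and its uniform stationary law.

**Proposition 4 (A tanh encoder collapses completely).** *For $z=v\tanh(wo)$ and every initialization with $vw\ne0$, training keeps $v$ constant and drives $w$, and hence $z$, to zero.*

So conservation of the last layer's Gram matrix does not by itself prevent collapse.

## 6 Discussion

**Recommendations.** For a recurrent encoder, check the margin at initialization as well as the rank. Proposition 2 sets the margin without changing the initial policy or value function. Equation (3) can be tracked during training from gradient norms.

**Limitations.** We prove non-collapse, and not convergence of the joint RL optimization. The results do not cover Adam, weight decay or truncated backpropagation, and constant step sizes can eventually exhaust the margin. At finite horizons, (4) depends on $\|A\|$. Theorem 3 needs dropout, a positive slope and no biases in the encoder, and it averages over masks. The trajectories in Theorem 2 use designed regression targets, so that theorem shows optimality over SG losses rather than for the ZP loss alone. We do not determine the best exponent below the threshold when $2\le N<\alpha+3$.

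**Conclusion.** Stop-gradient prevents collapse for broad classes of nonlinear and recurrent encoders under joint training. A positive margin takes the place of full initial rank, and its size determines the worst-case conditioning of the representation.

## References

- Bagatella, Pirotta, Touati, Lazaric, Tirinzoni (2025). TD-JEPA: Latent-predictive representations for zero-shot reinforcement learning. arXiv:2510.00739.
- De Melo Costa, Ahn, Popineau, Rimmel, Doan (2026). Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS.
- Ger, Barak (2026). Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.
- Helmke (1993). Balanced realizations for linear systems: A variational approach. SIAM J. Control Optim.
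- Kempf, Ness (1979). The length of vectors in representation spaces. Lecture Notes in Math. 732.
- Khetarpal et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- King (1994). Moduli of representations of finite dimensional algebras. Quart. J. Math.
- Kunin, Sagastuy-Brena, Ganguli, Yamins, Tanaka (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR.
- Lindsey, Menon (2025). Regularization implies balancedness in the deep linear network. arXiv:2511.01137.
- Ni, Eysenbach, Seyedsalehi, Ma, Gehring, Mahajan, Bacon (2024). Bridging state and history representations: Understanding self-predictive RL. ICLR.
- Senge (2026). LAIF: Autoresearch for the rest of us, Sec. 10.37.5. arXiv:2612.01141.
- Sontag (1979). Realization theory of discrete-time nonlinear systems, Part I. IEEE Trans. Circuits Syst.
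- Stock, Harvey, Ocko, Ganguli (2021). Synaptic balancing. arXiv:2107.08530.
- Tang et al. (2023). Understanding self-predictive learning for reinforcement learning. ICML.
- Tian, Chen, Ganguli (2021). Understanding self-supervised learning dynamics without contrastive pairs. ICML.
- Voelcker, Kastner, Gilitschenski, Farahmand (2024). When does self-prediction help? Understanding auxiliary tasks in reinforcement learning. arXiv:2406.17718.

# Appendix

## A Conservation, Initialization and Excitation

**Proof of Proposition 1.** By SG, the loss is invariant under $(A_i,B,U)\mapsto(TA_iT^{-1},TB,UT^{-1})$. Write $\nabla_i,\nabla_B,\nabla_U$ for its gradients. Differentiating at $T=I$ gives
$$X:=\nabla_BB^\top+\sum_i(\nabla_iA_i^\top-A_i^\top\nabla_i)=U^\top\nabla_U .$$
Under gradient flow, both $M$ and $\eta^{-1}U^\top U$ have derivative $-(X+X^\top)$. If $\eta=\infty$, then $X=0$. In either case $Q$ is constant.

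In a step of size $\zeta$, the terms linear in $\zeta$ cancel in the same way. Hence $Q$ changes by
$$\zeta^2\Big(\nabla_B\nabla_B^\top+\sum_i(\nabla_i\nabla_i^\top-\nabla_i^\top\nabla_i)-\eta\nabla_U^\top\nabla_U\Big)\succeq-\zeta^2\big(\|\nabla_AL\|^2+\eta\|\nabla_U\|_F^2\big)I.$$
Summing over steps gives $M\succeq Q\succeq mI$. ∎

**Proof of Proposition 2.** For invertible $T$, let
$$R(T)=\|TB\|_F^2+\sum_i\|TA_iT^{-1}\|_F^2+\eta^{-1}\|UT^{-1}\|_F^2,\qquad \Psi(T)=R(T)-m_0\log\det(TT^\top).$$
The transformed Gramian satisfies $\mathrm{tr}(TW_dT^\top)\le\sum_{k=1}^d(\kappa R)^k$. Since $W_d\succ0$, we have $\|T\|_F^2\le C(1+R)^d$ for some constant $C$. Therefore
$$\Psi\ge R-m_0d\log\big(C(1+R)^d\big).$$
On a sublevel set of $\Psi$, this bounds $R$, and hence $T$. It follows that $|\det T|$ is also bounded away from zero there. So $\Psi$ has a minimizer $T$.

For symmetric $H$, the derivative of $\Psi(e^{uH}T)$ at $u=0$ is $2\,\mathrm{tr}\,H(Q-m_0I)$, with $Q$ evaluated at the transformed weights. It vanishes for all $H$, so $Q=m_0I$. ∎

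**PE in finite POMDPs.** View a history as a word in $N$ action–observation letters, and let $g_t=x_t$ be one-hot. Suppose every word of length $k\le K$, including the empty word, has probability at least $p_0\kappa^k$, where $\kappa\le1/N$.

Let $Y=\sum_k\langle b_k,X_k\rangle$. Then $Y(\omega)$ is the sum of the coefficients of the nonempty suffixes of $\omega$. Thus $b(\omega)=Y(\omega)-Y(\omega^-)$, where $\omega^-$ drops the oldest letter. It follows that
$$\sum_{1\le|\omega|\le K}\kappa^{|\omega|}b(\omega)^2\le2(1+N\kappa)\sum_{|\omega|\le K}\kappa^{|\omega|}(Y(\omega)-\mathbb EY)^2\le\frac4{p_0}\mathrm{Var}\,Y.$$
So PE of order $K$ holds with $\sigma^2=p_0/4$.

**PE with observation noise.** Suppose the past is infinite and the gates are i.i.d. with $\mathbb Eg_tg_t^\top\succeq\kappa I$. Let $x_t$ be an arbitrary signal plus white noise of covariance $\sigma_0^2I$, independent of the signal and gate sequences. Conditioning on those sequences gives $\mathrm{Var}\,Y\ge\sigma_0^2\sum_k\kappa^{k-1}\|b_k\|^2$ for finite sums, and hence for their $L^2$ limits. So PE of order $\infty$ holds with $\sigma^2=\sigma_0^2/\kappa$.

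## B From the Margin to the Spectrum

Multiplying $A_i$ and $B$ by $\sqrt\kappa$ reduces (2) to $\kappa=1$ and turns $M\succeq mI$ into $M\succeq\beta I$. We use this normalization throughout this section.

**Lemma 1.** *Suppose $M\succeq\beta I$ and $c(\alpha)\le\beta$. For all $K\ge1$ and $0<\varepsilon\le1$,*
$$\sum_j\big(1-\lambda_j(W_K)/\varepsilon\big)_+\le d\varepsilon^\alpha+\frac{\|A\|^2}{\beta K}.$$
*The same holds if each step of (2) keeps only the diagonal and we assume only that $M_{jj}\ge\beta$ for all $j$.*

**Proof.** For $w\ge0$, define
$$\hat w=\max(w,\varepsilon),\qquad f(w)=(\hat w^{-\alpha}-1)_+,\qquad\psi(w)=(1-w/\varepsilon)_+ .$$

*A scalar inequality.* We claim that if $w=\sum_la_lw'_l$ with $a_l,w'_l\ge0$, then
$$\sum_la_l\big(f(w)-f(w'_l)\big)\le\beta\big(f(w)+1-\varepsilon^{-\alpha}\psi(w)\big). \tag{6}$$
If $w\ge1$, the left side is nonpositive and the right side equals $\beta$.

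Let $w<1$, so that $f(w)=\hat w^{-\alpha}-1$. For $w'>\hat w$, put $r=\hat w/w'$. Then
$$f(w)-f(w')\le\hat w^{-\alpha}(1-r^\alpha)\le\hat w^{-\alpha}\beta/r=\beta\,\hat w^{-\alpha-1}w'.$$
For $w'\le\hat w$ the difference is nonpositive, so the last bound holds for every $w'$. The left side of (6) is therefore at most
$$\beta\hat w^{-\alpha}\,w/\hat w=\beta\hat w^{-\alpha}(1-\psi(w)).$$
This equals the right side of (6), because $\psi(w)>0$ only when $\hat w=\varepsilon$.

*One step of the recursion.* Let $(u_j,w_j)$ and $(v_l,w'_l)$, for $1\le j,l\le d$, be orthonormal eigensystems of $W_k$ and $W_{k-1}$. Set
$$a_{jl}=\sum_i(u_j^\top A_iv_l)^2,\qquad a_{j0}=\|B^\top u_j\|^2,\qquad w'_0=1.$$
By (2), $w_j=\sum_{l\ge0}a_{jl}w'_l$. With $G=\sum_iA_i^\top A_i$, we also have
$$\sum_{l\ge0}a_{jl}=u_j^\top(M+G)u_j,\qquad\sum_ja_{jl}=v_l^\top Gv_l\quad(l\ge1).$$
Put $O_k=\mathrm{tr}(f(W_k)G)\ge0$. Summing (6) over $j$ and using $f(1)=0$ gives
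$$\mathrm{tr}(f(W_k)M)+O_k-O_{k-1}\le\beta\big(\mathrm{tr}f(W_k)+d-\varepsilon^{-\alpha}\,\mathrm{tr}\,\psi(W_k)\big).$$
Since $\mathrm{tr}(f(W_k)M)\ge\beta\,\mathrm{tr}f(W_k)$, we obtain
$$\mathrm{tr}\,\psi(W_k)\le d\varepsilon^\alpha+\varepsilon^\alpha(O_{k-1}-O_k)/\beta .$$

*Telescoping.* By induction $W_k\succeq W_{k-1}$, so $\mathrm{tr}\,\psi(W_k)$ is nonincreasing in $k$. Average the last inequality over $k=1,\dots,K$. The claim follows from $O_K\ge0$ and $O_0\le\varepsilon^{-\alpha}\|A\|^2$.

In the diagonal version, use the standard basis for both eigensystems. Then $f(W_k)$ is diagonal, and only the diagonal of $M$ enters. ∎

Suppose $w\ge0$ satisfies $1-w/\varepsilon\le d\varepsilon^\alpha$ for all $\varepsilon\in(0,1]$. Taking $\varepsilon=rd^{-1/\alpha}$ and optimizing over $r$ gives
$$w\ge c(\alpha)\,d^{-1/\alpha}. \tag{7}$$

**Proof of Theorem 1.** Proposition 1 gives $M\succeq\beta I$ after normalization.

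*Part (a).* The kernels $V_k=\ker W_k$ decrease and satisfy
$$V_k=\{v:B^\top v=0,\ A_i^\top v\in V_{k-1}\text{ for all }i\}.$$
Once two consecutive kernels agree they stay equal, so $V_d=V_{d+1}$. The orthogonal projector $P$ onto $V_d$ thus satisfies $B^\top P=0$ and $A_i^\top P=PA_i^\top P$. Hence
$$\beta\,\mathrm{tr}P\le\mathrm{tr}(PM)=\sum_i\big(\|PA_iP\|_F^2-\|A_iP\|_F^2\big)\le0,$$
and $V_d=\{0\}$.

*Part (b).* Inequality (4) is Lemma 1 in the original units. The statement for $S$ follows from $S\succeq\sigma^2W_K$, letting $K\to\infty$ if needed.

*Part (c), arbitrary $N$.* For $\beta<1$, combine (b) with (7). For $\beta=1$, do the same and let $\alpha\to\infty$. For $\beta>1$, note that PE also holds with constants $(\sigma^2\beta,\kappa/\beta)$ in place of $(\sigma^2,\kappa)$, and apply the case $\beta=1$.

*Part (c), fixed $N$.* Fix a unit vector $v$. For a word $\omega=i_1\cdots i_k$, let $v_\omega=A_{i_k}^\top\cdots A_{i_1}^\top v$, and define
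$$Y_k=\sum_{|\omega|=k}\|v_\omega\|^2,\qquad E_k=\sum_{|\omega|=k}\|B^\top v_\omega\|^2 .$$
Then $Y_0=1$ and $\sum_{k\ge0}E_k\le v^\top Sv/\sigma^2<\infty$. Also $\lambda_{\min}(W_d)Y_k\le E_k+\dots+E_{k+d-1}$, so (a) gives $\sum_kY_k<\infty$.

Summing $v_\omega^\top Mv_\omega\ge\beta\|v_\omega\|^2$ over words of length $k$ yields
$$E_k\ge\beta Y_k-Y_{k+1}+\sum_{|\omega|=k}\sum_i\|A_iv_\omega\|^2 .$$
For $k\ge1$, keep only the terms in which $i$ is the last letter of $\omega$. Apply $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ with $a=A_iA_i^\top v_{\omega'}$ and $b=\theta_kv_{\omega'}/N$, for any real $\theta_k$. This gives
$$\sum_{|\omega'|=k-1}\sum_i\|A_iA_i^\top v_{\omega'}\|^2\ge\frac{2\theta_kY_k-\theta_k^2Y_{k-1}}N .$$
For $k=0$, drop the double sum and set $\theta_0=0$.

Choose $\theta_k\in(0,1]$ for $k\ge1$, with $\theta_k=1$ for large $k$. Put $\pi_k=\prod_{j>k}\theta_j\le1$, so that $\pi_{k-1}=\theta_k\pi_k$. Multiply the $k$th inequality by $\pi_k$ and sum. All series converge absolutely, and
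$$\sum_kE_k\ge\sum_{k\ge0}\pi_kY_k\Big[\beta-\Big(1-\frac2N\Big)\theta_k-\frac{\theta_{k+1}}N\Big].$$

If $N\ge2$ and $\beta\ge1-1/N$, every bracket is nonnegative. Take $\theta_1=\frac12$ and $\theta_k=1$ for $k\ge2$. The term $k=0$ is $\frac12(\beta-\frac1{2N})\ge\frac18$.

If $N=1$, take $\theta_k=\min\{1,(k-\frac12)\beta\}$. The brackets $\beta+\theta_k-\theta_{k+1}$ are nonnegative, and the one at $k=0$ equals $\beta/2$. The function $u\mapsto(-\log\beta u)_+$ is convex, so the midpoint rule underestimates its integral:
$$-\log\pi_0\le\int_0^\infty(-\log\beta u)_+\,du=1/\beta .$$
Thus $\sum_kE_k\ge\frac12\beta e^{-1/\beta}$. ∎

## C Optimality

**Proof of Theorem 2.** We first construct the encoders, in the normalization of Appendix B, and then reach them by training.

*Construction.* Choose integers $1=n_0\le\dots\le n_D$. Put $T_k=n_0+\dots+n_k$, $T_{-1}=0$ and $d=T_D$. The latent coordinates at level $k$ correspond to the $n_k$ equal subintervals of $[0,1]$.

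Whenever an interval $I'$ at level $k+1$ overlaps an interval $I$ at level $k$ in positive length, draw an edge from $I'$ to $I$ with squared weight $\beta T_k|I\cap I'|$. Between each pair of levels, order the edges from left to right and assign them cyclically to $A_1,\dots,A_N$. Let $B$ be diagonal, with entries $(\beta T_D/n_D)^{1/2}$ at level $D$ and zero elsewhere.

Suppose each interval overlaps at most $N$ intervals in each adjacent level. Its edges are consecutive in the ordering, so each $A_i$ has at most one nonzero entry per row and per column. Hence $M$ and all the Gramians are diagonal.

A coordinate at level $k$ has total incoming squared weight $r_k=\beta T_k/n_k$ and total outgoing squared weight $\beta T_{k-1}/n_k$. Therefore $M=\beta I$, and the eigenvalue of $S/\sigma^2$ at level $k$ is
$$w_k=r_kr_{k+1}\cdots r_D .$$

*Part (a).* Put $q=1+\alpha$ and $s=q^{-1/\alpha}$, so that $\beta=s\alpha/q$. Take $n_k=\lceil q^k\rceil$. Since $n_{k+1}/n_k\le q+1$, each interval has at most $\lceil\alpha\rceil+3\le N$ overlaps in an adjacent level. Moreover,
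$$r_k\le s+\beta(k+1)q^{-k}.$$
The second term is summable in $k$. Thus $w_{D-j}\le C_1s^j$ and $d\le C_1q^D$ for some $C_1=C_1(\beta)\ge1$.

In particular $w_0\le C_1s^D\le Cd^{-1/\alpha}$. Level $D-j$ holds at least a fraction $q^{-j}/C_1=s^{j\alpha}/C_1$ of the coordinates. Given $\varepsilon\in[Cd^{-1/\alpha},1]$, take the least $j\ge0$ with $C_1s^j\le\varepsilon$. Then $j\le D$ and $s^j\ge s\varepsilon/C_1$. This gives the eigenvalue count after enlarging $C$.

*Part (b).* Take $n_k=N^k$. The intervals are nested and $r_k\le\beta N/(N-1)<1$. Hence $w_0\to0$ as $D\to\infty$.

*Part (c).* Take $n_k=1$ and $d=\lfloor1/\beta\rfloor$. Then
$$w_0=d!\,\beta^d\le d!/d^d\le e\sqrt d\,e^{-d}\le e^2\beta^{-1/2}e^{-1/\beta}.$$

*Reachability.* Return to the original units and call the constructed encoder $(A^*,B^*)$. The matrix
$$\Delta=\sum_i(A_i^*A_i^{*\top}-A_i^{*\top}A_i^*)=mI-(B^*)^2$$
is diagonal. For training times $0\le\tau<1$, define
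$$A(\tau)=\tau A^*,\qquad B(\tau)=(mI-\tau^2\Delta)^{1/2}\succ0,\qquad U=I.$$
This path has $M=mI$, starts at $S=\sigma^2\beta I$, and tends to $(A^*,B^*)$. The graph is acyclic, so $S$ converges too, and $z$ depends smoothly in $L^2$ on the parameters near the path.

Let $\mathcal D$ be the differential of $(A,B,U)\mapsto Uz\in L^2$. Suppose $\mathcal D(\delta A,\delta B,-H)=0$. By stationarity, $\delta z_t=Hz_t$ for all $t$. Differentiating (1) then gives
$$\sum_ig_{t,i}(\delta A_i+A_iH-HA_i)z_{t-1}+(\delta B-HB)x_t=0 .$$
The vectors $g_{t,i}z_{t-1}$ and $x_t$ are mutually uncorrelated and have positive definite covariances. Hence $\delta A_i=HA_i-A_iH$ and $\delta B=HB$.

The inner product of this kernel element with the velocity $(\dot A,\dot B,0)$ is
$$\Big\langle H,\ \dot BB^\top+\sum_i(\dot A_iA_i^\top-A_i^\top\dot A_i)\Big\rangle=\langle H,-\tau\Delta+\tau\Delta\rangle=0 .$$
The parameter space is finite-dimensional, so the velocity equals $\mathcal D^*R_\tau$ for some $R_\tau\in L^2$.

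Let $\bar z_\tau$ be the latent state along the path, held fixed. The loss $\frac12\mathbb E\|Uz-(\bar z_\tau+R_\tau)\|^2$ satisfies SG, and its negative gradient on the path is exactly $(\dot A,\dot B,0)$. The path is therefore a gradient flow along which the head $U=I$ is optimal. ∎

## D Leaky-ReLU Networks

**Proof of Theorem 3.**

*Conservation.* We use the unit-wise rescaling symmetry (Du et al., 2018; Stock et al., 2021). Backpropagation satisfies $\varrho'(u)u=\varrho(u)$, whatever value is assigned to $\varrho'(0)$. The inner product of unit $j$'s incoming weights with their gradient is therefore $\sum y_{t,j}\,\partial L/\partial y_{t,j}$, summed over times and samples. The inner product of its outgoing weights with their gradient is the same sum.

Thus gradient flow conserves $q_j$, and a step lowers it by at most $\zeta^2(\|\nabla_AL\|_F^2+\|\nabla_CL\|_F^2)$. The proof of Proposition 1 also applies to the symmetry $(C,U)\mapsto(TC,UT^{-1})$. We conclude that
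$$M_{jj}\ge q_j\ge m,\qquad CC^\top\succeq mI,$$
where $M=BB^\top+AA^\top-A^\top A$.

*A variance recursion.* Run two independent histories with the same masks, and let $\delta$ denote the difference between the runs. Put
$$w_{t,j}=\tfrac12\mathbb E(\delta y_{t,j})^2=\mathbb E_\xi\mathrm{Var}_h(y_{t,j}).$$
We have $|\varrho(u)-\varrho(u')|\ge s|u-u'|$. Given the histories and the earlier masks, the second moment of the preactivation difference is at least its variance over $\xi_t,\xi'_t$. With $\kappa=s^2\nu$, this gives
$$w_{t,j}\ge\kappa\Big(\sum_lA_{jl}^2w_{t-1,l}+\sigma^2\sum_lB_{jl}^2\Big).$$
Hence $w_{t,j}\ge\sigma^2(W_t)_{jj}$, where $W_t$ follows the diagonal version of (2).

*Removing cycles.* View $A_{jl}^2$ as the weight of an edge from $l$ to $j$. Given a directed cycle, possibly a loop, subtract its smallest weight from each of its edges. This preserves every $M_{jj}$, deletes an edge, and can only decrease the diagonal Gramians. After finitely many such steps the graph is acyclic, and its Gramian is the same for all $K\ge n$.

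Apply the diagonal version of Lemma 1 to this graph, let $K\to\infty$, and use (7). For the original network and every $K\ge n$, we obtain
$$\min_jw_{K,j}\ge\sigma^2c(\alpha)n^{-1/\alpha}.$$
Finally, averaging over $\xi''$ gives $\bar S=\frac12\mathbb E[\delta z\,\delta z^\top]\succeq\nu\,C\,\mathrm{diag}(w_K)\,C^\top$. The theorem follows from $CC^\top\succeq mI$. ∎

## E Details of the Examples

**Proof of Proposition 3.** Put $\mu=pq$ and $y_t=\sum_{k\ge0}\mu^ko_{t-2k}$. For $|\mu|<1$ the encoder is $z_t=(y_t,qy_{t-1})$. Variables at even and odd times are independent and centered.

From $y_t=\mu y_{t-2}+o_t$, the variance and lag-two autocorrelation of $y$ are
$$V=\frac{5/4+\mu}{1-\mu^2},\qquad\rho=\mu+\frac1{2V}=\frac{(\mu+1/2)(1+\mu/2)}{5/4+\mu}.$$
Also $\mathbb E[y_ty_{t-2k}]=V\rho\mu^{k-1}$ for $k\ge1$, and $S=V\,\mathrm{diag}(1,q^2)$.

The optimal latent model predicts the second coordinate of $z_{t+1}$ exactly. It predicts the first by $(\rho/q)z_{t,2}$, with residual $R=y_{t+1}-\rho y_{t-1}$. With the target frozen, the variation of the loss is
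$$\delta J=-2(\rho/q)\,\mathbb E[R\,\delta z_{t,2}].$$

Perturbing $A_{11}$, $A_{22}$ or $B_2$ makes $\delta z_{t,2}$ a linear function of observations with the parity of $t$. These are independent of $R$. Perturbing $B_1$ makes $\delta z_{t,2}$ a multiple of $y_{t-1}$, which is orthogonal to $R$. These four gradients vanish, so the form of $A$ and $B$ is preserved.

For the other two entries,
$$\delta z_{t,2}=y_{t-1}\,\delta q+q\sum_{k\ge0}\mu^ky_{t-3-2k}\,\delta\mu,\qquad \mathbb E[Ry_{t-3-2k}]=V\rho\mu^k(\mu-\rho)=-\tfrac12\rho\mu^k.$$
Hence $\delta J=F(\mu)\,\delta\mu$ with $F(\mu)=\rho^2/(1-\mu^2)$. The flow is $\dot p=-qF$, $\dot q=-pF$. It conserves $m=q^2-p^2$, and
$$\dot\mu=-\sqrt{m^2+4\mu^2}\;F(\mu).$$
The function $F$ is smooth, positive on $(-\frac12,1)$, and zero at $-\frac12$. Initially $\mu\in(0,\frac14)$.

- If $m>0$, then $q^2\ge m$ and $\mu\downarrow-\frac12$. In the limit $y_t=e_t$. Future observations depend on the past only through $(e_t,e_{t-1})$.
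- If $m=0$, then $q^2=\mu$ and $\dot\mu=-2\mu F(\mu)$. Hence $q^2\to0$ exponentially and $y_t\to o_t$.
- If $m<0$, then $\dot\mu\le-|m|\min_{[0,1/4]}F<0$ while $\mu>0$. Since $p^2\ge|m|$, the entry $q=\mu/p$ tends to zero in finite time. ∎

**Proof of Proposition 4.** By symmetry, assume $w>0$. The latent state is centered, and the optimal predictor is
$$\rho=\frac{\mathbb E[zz']}{\mathbb E[z^2]}=\frac{(1+2r)^2}{10(1+r^2)},\qquad r=\frac{\tanh2w}{\tanh w}=\frac2{1+\tanh^2w}\in(1,2).$$
The derivative of $\rho$ in $r$ has the sign of $2-r$, and $dr/dw<0$. Thus $\rho'(w)<0$ for all $w>0$.

The pair $(o,o')$ is exchangeable, so
$$\delta J=2\rho\,\mathbb E[(\rho z-z')\,\delta z]=-\rho\,\mathbb E[z^2]\,\delta\rho .$$
Since $\rho$ does not depend on $v$, we have $\dot v=0$. Moreover $\dot w=\rho(w)\rho'(w)\mathbb E[z^2]$ is continuous and strictly negative for $w>0$. Therefore $w$ decreases and cannot have a positive limit. ∎
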